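\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}
\newcommand{\Gam}{{\rm Gam}}
\newcommand{\NB}{{\rm NB}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\tr}{{\rm tr}}

\begin{document}
\title{Multivariate Stochastic Ordering of Product Distributions and Their Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu (2009) showed that, when one density on the half line is log-concave relative to another, four stochastic orders between them are decided at the left end point. We extend this theorem to $d$ dimensions. Suppose $X$ has independent coordinates and the log density ratio of $X$ to $Y$ on the positive orthant is {\it directionally concave}. Then the usual multivariate stochastic order is equivalent to $2^d-1$ inequalities at the origin, and the hazard rate, reversed hazard rate and likelihood ratio orders are each equivalent to $d$ inequalities. This gives exact comparisons between a product of exponential family distributions and its mixtures over totally positive natural parameters. Ordinary concavity of the log ratio does not suffice. For proportional odds mixtures of continuous distributions, however, the criterion for the usual order holds under every mixing distribution. It also holds when independent variables are compared with convolutions, of the same total shape, of multivariate gamma distributions (with arbitrary positive definite scale matrices, and shapes $\alpha$ such that $2\alpha$ is an integer or exceeds $d-2$) or of multivariate negative binomial distributions generated by nonnegative matrices with positive diagonal.
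\end{abstract}

\section{Multivariate stochastic orders and a corner criterion}

A stochastic order is defined by infinitely many inequalities, and it is valuable to know when a few of them imply the rest. Shaked and Shanthikumar (2007) is a general reference. Building on the relative log-concavity of Whitt (1985), Yu (2009, Theorem 1) proved the following. Let $X$ and $Y$ have positive densities $f$ and $g$ on $(0,\infty)$, with $l=\log(f/g)$ concave. Then
\begin{equation}
\label{yu}
X\leq_{st}Y\iff X\leq_{hr}Y\iff l(0+)\geq 0,
\end{equation}
and, for continuously differentiable $l$, each of $X\leq_{lr}Y$ and $X\leq_{rh}Y$ is equivalent to $l'(0+)\leq 0$. His Theorem 2 is the analogue on $\{0,1,\ldots\}$ or $\{0,\ldots,n\}$, with the conditions $l(0)\geq 0$ and $l(1)\leq l(0)$.

Later work has relaxed concavity to unimodality or to sign conditions on $l$; see Belzunce et al.\ (2022), Yao et al.\ (2023) and Derbazi (2026). These results concern one dimension, where the usual order follows from a single crossing of the densities. For random vectors the usual order involves every lower set, and the crossing argument is not available. Khaledi and Shaked (2010) give sufficient conditions for the other three orders between multivariate mixtures. The closest exact criterion that we can cite is that of Liggett and Steif (2006, Theorem 1.3): an exchangeable FKG measure on $\{0,1\}^d$ dominates a homogeneous product measure if and only if its mass at the origin is no larger. They obtain a similar result for stationary binary fields. Our aim is a $d$-dimensional form of Yu's theorem that requires no symmetry.

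Write $[d]=\{1,\ldots,d\}$. Vectors are ordered coordinatewise, $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum, and $e_i$ is the $i$th unit vector. A subscript $A\subset[d]$ indicates a subvector, a marginal distribution or a principal submatrix. A Borel set $D$ is a {\it lower set} if $y\leq x\in D$ implies $y\in D$. Monotonicity is meant in the weak sense.

\begin{definition}
Let $X$ and $Y$ be random vectors in $\mathbf{R}^d$ with distribution functions $F$ and $G$ and, where needed, densities or mass functions $f$ and $g$. Let $K(X,Y)$ be the least constant such that
$$\Pr(Y\in D)\leq K(X,Y)\Pr(X\in D)\quad\mbox{for all lower sets } D,$$
with $K(X,Y)=\infty$ if there is none. We write
\begin{itemize}
\item $X\leq_{st}Y$ (usual stochastic order) if $K(X,Y)=1$;
\item $X\leq_{hr}Y$ (hazard rate order) if $\Pr(Y\geq x)/\Pr(X\geq x)$ increases in $x$;
\item $X\leq_{rh}Y$ (reversed hazard rate order) if $G/F$ is increasing;
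\item $X\leq_{lr}Y$ (likelihood ratio order) if $g/f$ has an increasing version.
\end{itemize}
The ratios are taken on the set where $f>0$.
\end{definition}

Throughout the paper $X$ has independent coordinates. In that case the weak forms of the last three orders, given above, coincide with the strong (lattice) forms. We use freely that $\leq_{st}$ is preserved by increasing maps, independent sums, mixtures and weak limits.

\begin{definition}
A real function $l$ on a product of intervals of $\mathbf{R}$ or $\mathbf{Z}$ is {\it directionally concave} if it is concave in each coordinate and
$$l(x\vee y)+l(x\wedge y)\leq l(x)+l(y).$$
A function $g\geq 0$ is ${\rm MTP}_2$ if $g(x\vee y)g(x\wedge y)\geq g(x)g(y)$.
\end{definition}

For smooth $l$, directional concavity says that all second partial derivatives are nonpositive; for $d=1$ it is concavity. In general it makes each right partial derivative $\partial_i l$ decrease in every coordinate. The ${\rm MTP}_2$ property is preserved by products and by integrating out variables against a product measure (Karlin and Rinott 1980). It therefore passes from a density to its marginals, its distribution and survival functions, and its table of cell probabilities on any rectangular grid.

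\begin{theorem}
\label{main}
Let $X$ and $Y$ have positive densities $f$ and $g$ on $(0,\infty)^d$. Assume that $X$ has independent coordinates and that $l=\log(f/g)$ is directionally concave. Put $c_\emptyset=1$. For nonempty $A\subset[d]$ the limit
$$c_A=\lim_{x_A\downarrow 0}\frac{g_A(x_A)}{f_A(x_A)}$$
exists in $(0,\infty]$, and
\begin{enumerate}
\item $K(X,Y)=\max_A c_A$; in particular, $X\leq_{st}Y$ if and only if $c_A\leq 1$ for all $A$;
\item $X\leq_{hr}Y$ if and only if $c_{\{i\}}\leq 1$ for all $i$;
\item each of $X\leq_{lr}Y$ and $X\leq_{rh}Y$ is equivalent to $\lim_{x\downarrow 0}\partial_i l(x)\leq 0$ for all $i$.
\end{enumerate}
\end{theorem}

For $d=1$ this gives Yu's theorem. We call the condition in Part 1 the {\it corner criterion}. Example 2 below shows that none of its $2^d-1$ inequalities can be omitted, and that $\leq_{st}$ and $\leq_{hr}$ cease to be equivalent when $d\geq 2$.

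To bound $K(X,Y)$ it suffices to consider finite unions of orthants $\{x\leq a\}$, and hence to work on a finite grid. Indeed, let $C$ be a compact subset of a lower set $D$. Round the points of $C$ up to $2^{-n}\mathbf{Z}^d$, and let $D_n$ be the union of the orthants below the rounded points. The sets $D_n$ decrease to a set lying between $C$ and $D$, so a bound for every $D_n$ passes to $D$ by inner regularity. On a grid we have the following lemma, in which total masses need not agree.

\begin{lemma}
\label{grid}
On $\Omega=\prod_{i=1}^d\{0,\ldots,m_i\}$ let $f(x)=\prod_i f_i(x_i)$ with $f_i\geq 0$, and let $g$ be ${\rm MTP}_2$. Write $f(D)=\sum_{x\in D}f(x)$ and $F(x)=\sum_{y\leq x}f(y)$, and likewise for $g$. If $G\leq F$, then $g(D)\leq f(D)$ for every lower set $D$ of $\Omega$.
\end{lemma}

\begin{proof}
We use induction on $|\Omega|$, the case $|\Omega|=1$ being trivial. Discarding constant coordinates, assume all $m_i\geq 1$. Let $m=(m_1,\ldots,m_d)$ and $\Omega_i=\{x\in\Omega:\ x_i=m_i\}$.

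Suppose $\delta=g(D)-f(D)>0$. Given $s,t\in[0,1]^d$, multiply $f$ by $s_i$ and $g$ by $t_i$ on $\Omega_i$, for each $i$ in turn. The new $f$ is a product and the new $g$ is ${\rm MTP}_2$. The pairs $(s,t)$ for which $G\leq F$ and $g(D)-f(D)\geq\delta$ remain true form a nonempty compact set. Choose one that minimizes $\sum_i(s_i+t_i)$, and from now on let $f$ and $g$ denote the modified functions.

{\it Step 1: both $f(\Omega_i)$ and $g(\Omega_i)$ are positive for each $i$.} If $g(\Omega_i)=0$, induction on $\Omega\setminus\Omega_i$ gives $g(D)\leq f(D)$. If $f(\Omega_i)=0$, move the $g$-mass at each $x\in\Omega_i$ to $x-e_i$. This merges two adjacent levels, so it preserves ${\rm MTP}_2$. It does not decrease $g(D)$, and it preserves $G\leq F$ because $F(x-e_i)=F(x)$ on $\Omega_i$. Induction again gives $g(D)\leq f(D)$. Both cases are impossible. In particular all $s_i$ and $t_i$ are positive.

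{\it Step 2: the contact set.} Let $L=\{x:\ G(x)=F(x)>0\}$. For $x,y\in L$,
\begin{equation}
\label{contact}
G(x)G(y)\leq G(x\vee y)G(x\wedge y)\leq F(x\vee y)F(x\wedge y)=F(x)F(y).
\end{equation}
Equality must hold throughout, and so $x\vee y\in L$. Moreover $L$ meets every $\Omega_i$, since otherwise $s_i$ could be lowered slightly. Hence $m\in L$.

{\it Step 3: choice of a face.} If $L=\{m\}$, take any $i$. Otherwise take a maximal element $z$ of $L\setminus\{m\}$ and an index $i$ with $z_i<m_i$. Put
$$\rho=F(m-e_i)/F(m),\qquad \tau=G(m-e_i)/G(m).$$
By Step 1, $\rho,\tau<1$. Since $F$ is a product and $G$ is ${\rm MTP}_2$,
\begin{equation}
\label{face}
F(x-e_i)=\rho F(x),\qquad G(x-e_i)\geq\tau G(x),\qquad x\in\Omega_i.
\end{equation}
The inequality is an equality when $x\in L\cap\Omega_i$. This is clear for $x=m$. For any other such $x$, maximality of $z$ gives $x\vee z=m$. The ${\rm MTP}_2$ inequality at $x-e_i$ and $z$, followed by equality in (\ref{contact}), then yields
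$$G(x-e_i)G(z)\leq G(m-e_i)G(x\wedge z)=\tau G(m)G(x\wedge z)=\tau G(x)G(z).$$

{\it Step 4: removing mass from that face.} The restrictions of $f/(1-\rho)$ and $g/(1-\tau)$ to $\Omega_i$ have cumulative sums $F(x)$ and
$$G^*(x)=\frac{G(x)-G(x-e_i)}{1-\tau},$$
respectively. By Step 3, $0\leq G^*\leq G\leq F$ on $\Omega_i$, and $G^*=F$ at each point of $\Omega_i$ where $G=F$. Induction on $\Omega_i$ gives
\begin{equation}
\label{ind}
\frac{g(D\cap\Omega_i)}{1-\tau}\leq\frac{f(D\cap\Omega_i)}{1-\rho}.
\end{equation}
Now multiply $s_i$ by $1-\epsilon/(1-\rho)$ and $t_i$ by $1-\epsilon/(1-\tau)$. By (\ref{ind}), $g(D)-f(D)$ does not decrease. The difference $F-G$ is unchanged off $\Omega_i$. On $\Omega_i$ it decreases by $\epsilon(F-G^*)$, which vanishes wherever $F=G$. Thus $G\leq F$ persists for small $\epsilon>0$, contrary to the choice of $(s,t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
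The ratio $r=g/f$ is ${\rm MTP}_2$ and log-convex in each coordinate. Hence $g=fr$ is ${\rm MTP}_2$. The marginal ratio
$$r_A(x_A)=g_A(x_A)/f_A(x_A)=E[r(x_A,X_{A^c})]$$
inherits both properties of $r$, the second by H\"older's inequality. It is finite almost everywhere, so every point lies in a box at whose vertices it is finite; by convexity in each coordinate it is finite everywhere. The right partial derivatives of $\log r_A$ are increasing, hence at most some constant $C$ on $(0,1]^A$. Thus $\log r_A-C\sum_{i\in A}x_i$ is decreasing there, and the limit $c_A\in(0,\infty]$ exists.

Part 1). For $x\in(0,\infty]^d$ let
$$R(x)=G(x)/F(x)=E[r(X)\mid X\leq x].$$
Let $R_A(\epsilon)$ be its value when $x_i=\epsilon$ for $i\in A$ and $x_i=\infty$ otherwise. This is an average of $r_A$ over $(0,\epsilon]^A$, so $R_A(\epsilon)\to c_A$ as $\epsilon\downarrow 0$. Therefore $K(X,Y)\geq\max_A c_A$.

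Fix all coordinates but the $i$th. Then $R=E[q(X_i)\mid X_i\leq x_i]$, where
\begin{equation}
\label{q}
q(t)=E[r(t,X_{-i})\mid X_{-i}\leq x_{-i}]
\end{equation}
is convex and the subscript $-i$ omits coordinate $i$. We claim that $R(t)\leq M=\max\{R(s),R(u)\}$ whenever $0<s<t<u\leq\infty$. If not, the averages of $q$ over $(0,s]$, $(s,t]$ and $(t,u)$ would be, in this order, at most $M$, greater than $M$, and less than $M$. A convex function cannot behave in this way. Applying the claim to each coordinate gives
$$R(x)\leq\max_A R_A(\epsilon),\qquad 0<\epsilon<\min_i x_i.$$
Hence $G\leq(\max_A c_A)F$. If the maximum is finite, apply Lemma \ref{grid} to the cell probabilities on a grid, those of $X$ being multiplied by $\max_A c_A$. This proves $K(X,Y)\leq\max_A c_A$.

Part 2). Since $r_{\{i\}}$ is log-convex, (\ref{yu}) shows that $c_{\{i\}}\leq 1$ is equivalent to $X_i\leq_{hr}Y_i$. The latter follows from $X\leq_{hr}Y$ on letting the other coordinates tend to zero. Conversely, write
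$$\frac{\Pr(Y\geq x)}{\Pr(X\geq x)}=\frac{\Pr(Y\geq x)}{\Pr(Y_i\geq x_i)}\cdot\frac{\Pr(Y_i\geq x_i)}{\Pr(X_i\geq x_i)}\cdot\frac{1}{\Pr(X_{-i}\geq x_{-i})}.$$
The first factor increases in $x_i$ because the survival function of $Y$ is ${\rm MTP}_2$. The second increases if $X_i\leq_{hr}Y_i$, and the third does not involve $x_i$.

Part 3). As $\partial_i l$ is decreasing, its limit at the origin is its supremum. The stated condition is therefore equivalent to $X\leq_{lr}Y$. If $r$ is increasing, then so is each $q$ in (\ref{q}), and so is $R$; thus $X\leq_{rh}Y$. If instead $\partial_i l(x)>0$ at some $x$, then $\partial_i l(y)>0$ for all $y\leq x$. In that case $q$ and $R$ strictly decrease in the $i$th coordinate on $(0,x_i]$, and $X\leq_{rh}Y$ fails.
\end{proof}

The same argument applies to counts.

\begin{theorem}
\label{discrete}
Let $X$ and $Y$ have positive mass functions $f$ and $g$ on a product of $d$ sets, each of the form $\{0,1,\ldots\}$ or $\{0,\ldots,n_i\}$ with $n_i\geq 1$. Assume that $X$ has independent coordinates and that $l=\log(f/g)$ is directionally concave. Put $c_A=\Pr(Y_A=0)/\Pr(X_A=0)$ and $c_\emptyset=1$. Then Parts 1 and 2 of Theorem \ref{main} hold, and each of $X\leq_{lr}Y$ and $X\leq_{rh}Y$ is equivalent to $l(e_i)\leq l(0)$ for all $i$.
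\end{theorem}

\begin{proof}
For Parts 1 and 2, repeat the preceding proof with $\epsilon=0$ and the discrete form of (\ref{yu}). The increment $l(x+e_i)-l(x)$ is largest at $x=0$, which gives the criterion for $\leq_{lr}$. As before, $\leq_{lr}$ implies $\leq_{rh}$. Finally, $R(e_i)\geq R(0)$ is equivalent to $l(e_i)\leq l(0)$.
\end{proof}

Two remarks are in order. First, once $g$ is ${\rm MTP}_2$ and the limits $c_A$ exist, the proof of Part 1 needs only that the functions (\ref{q}) be quasi-convex. For $d=1$ this is the unimodality assumption of Derbazi (2026, Theorem 2.1). Second, suppose $X$ and $Y$ are exchangeable. Since $R$ is ${\rm MTP}_2$, $\log R_A(\epsilon)$ is a convex function of $|A|$, and so $c_A\leq c_{[d]}^{|A|/d}$. The corner criterion then reduces to the single inequality $l(0+)\geq 0$ of (\ref{yu}).

\medskip
{\bf Example 0.} Ordinary concavity of $l$ is not enough. Let $\Gam(\alpha,\beta)$ denote the gamma distribution with shape $\alpha$ and scale $\beta$, and let $X_1,X_2$ be independent $\Gam(1/2,1)$. Obtain $Y$ by replacing the two scales with $(4,4/9)$ or $(4/9,4)$, each with probability $1/2$. Then
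$$g(x)/f(x)=\tfrac38\left(e^{(3x_1-5x_2)/4}+e^{(3x_2-5x_1)/4}\right)$$
is log-convex, $c_{\{1\}}=c_{\{2\}}=1$ and $c_{\{1,2\}}=3/4$. Yet $X\not\leq_{st}Y$, because the probability that both coordinates exceed $t$ is $e^{-2t+o(t)}$ for $X$ and $e^{-5t/2+o(t)}$ for $Y$.
\medskip

Section 2 applies Theorems \ref{main} and \ref{discrete} to exponential families. The later sections prove the corner criterion, by other methods, in three settings where directional concavity is not assumed. Section 3 treats proportional odds mixtures with an arbitrary mixing distribution. Sections 4 and 5 extend Yu's theorems on gamma and negative binomial convolutions. One consequence is that, if $Z\sim N(0,\Sigma)$ with $\Sigma$ positive definite, $\xi\sim N(0,I)$ and $\sigma_i>0$, then
$$(\sigma_1|\xi_1|,\ldots,\sigma_d|\xi_d|)\leq_{st}(|Z_1|,\ldots,|Z_d|)\iff\prod_{i\in A}\sigma_i^2\leq\det\Sigma_A\ \mbox{ for all }A.$$

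\section{Comparing products of exponential family distributions with their mixtures}

For $i\in[d]$ let
$$f_i(x;\theta)=f_{0i}(x)\exp[b_i(\theta)x]\,h_i(\theta)$$
be an exponential family with a real parameter. We assume that the densities are all positive on $(0,\infty)$, or all positive on integer ranges as in Theorem \ref{discrete}, and that the $b_i$ are all increasing or all decreasing. Let $X$ and $Y$ have densities
$$f(x)=\prod_i f_i(x_i;\theta_i),\qquad g(x)=E\prod_i f_i(x_i;V_i).$$
Assume either that $V$ has an ${\rm MTP}_2$ density with respect to a product measure, or that $V_1,\ldots,V_d$ are increasing functions of one random variable. The second case covers shared frailty models. We have
$$\frac{g(x)}{f(x)}=E\prod_i\frac{h_i(V_i)}{h_i(\theta_i)}\exp\{[b_i(V_i)-b_i(\theta_i)]x_i\}.$$
As in Whitt (1985), this ratio is log-convex; being finite almost everywhere, it is finite everywhere. It is also ${\rm MTP}_2$, because $\exp[b_i(v)x]$ is ${\rm MTP}_2$ in $(v,x)$ for increasing $b_i$. (For decreasing $b_i$, replace $V$ by $-V$.) Hence Theorems \ref{main} and \ref{discrete} apply, with
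$$c_A=E\prod_{i\in A}\frac{h_i(V_i)}{h_i(\theta_i)}.$$
To justify this formula in the continuous case, set $x_i=\epsilon$ for $i\in A$ and let $\epsilon\downarrow 0$. Use monotone convergence where $\sum_{i\in A}[b_i(V_i)-b_i(\theta_i)]$ is negative, and dominated convergence elsewhere. With $H=\prod_{i=1}^d h_i(V_i)$, the conclusions are as follows.
\begin{enumerate}
\item $X\leq_{st}Y$ if and only if
\begin{equation}
\label{st}
E\prod_{i\in A}h_i(V_i)\leq\prod_{i\in A}h_i(\theta_i)
\end{equation}
for all $A$.
\item $X\leq_{hr}Y$ if and only if (\ref{st}) holds whenever $|A|=1$.
\item In the discrete case, $X\leq_{lr}Y$ ($X\leq_{rh}Y$) if and only if
$$e^{b_i(\theta_i)}\leq E[He^{b_i(V_i)}]/E[H]\quad\mbox{for all } i.$$
In the continuous case, provided $E[H(1+\sum_i|b_i(V_i)|)]<\infty$ so that dominated convergence applies, the condition is
$$b_i(\theta_i)\leq E[Hb_i(V_i)]/E[H]\quad\mbox{for all } i.$$
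\end{enumerate}
For $d=1$ these are the criteria in Section 2 of Yu (2009), which include results of Misra et al.\ (2003) and Alamatsaz and Abbasi (2008).

\medskip
{\bf Example 1.} For ${\rm Po}(\lambda_i)$, ${\rm Bin}(n_i,p_i)$ and $\NB(k_i,p_i)$ coordinates, (\ref{st}) applies with $h_i(v)=e^{-v}$, $(1-v)^{n_i}$ and $v^{k_i}$, respectively. Reflecting all coordinates preserves directional concavity. In the binomial case we therefore also have
$$Y\leq_{st}X\iff E\prod_{i\in A}V_i^{n_i}\leq\prod_{i\in A}p_i^{n_i}\ \mbox{ for all }A.$$

{\bf Example 2.} Let $X_i\sim\Gam(\alpha_i,\beta_i)$, and let $V$ be the vector of random scales. Then
\begin{equation}
\label{gammix}
X\leq_{st}Y\iff E\prod_{i\in A}(\beta_i/V_i)^{\alpha_i}\leq 1\ \mbox{ for all }A.
\end{equation}
For instance, let all $\alpha_i=1$ and $V_i=1/U$ with $U\sim\Gam(a,1)$, so that $Y$ is multivariate Lomax. Then $c_A=(a)_{|A|}\prod_{i\in A}\beta_i$, where $(a)_k=a(a+1)\cdots(a+k-1)$. When all $\beta_i=\beta$, the orders $\leq_{hr}$, $\leq_{st}$ and $\leq_{lr}$ hold exactly when
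$$\beta\leq 1/a,\qquad \beta\leq (a)_d^{-1/d},\qquad \beta\leq 1/(a+d),$$
respectively. These thresholds are distinct for $d\geq 2$. Next fix a set $A$ of size $k\geq 1$. Take $\beta_i$ slightly above $(a)_k^{-1/k}$ on $A$ and very small off $A$. Since $(a)_j^{1/j}$ strictly increases in $j$, the inequality indexed by $A$ is the only one that fails. Thus no inequality in the corner criterion is redundant.

\section{Proportional odds mixtures with arbitrary dependence}

Example 0 shows that Section 2 needs some assumption on the mixing distribution. For the proportional odds model none is needed. Given a distribution function $F_i$ and $\lambda>0$, let
$$F_{i,\lambda}=\frac{\lambda F_i}{1-F_i+\lambda F_i}.$$

\begin{theorem}
\label{odds}
Let $X$ have independent coordinates with continuous distribution functions $F_i$. Let $\Lambda$ be any random vector in $(0,\infty)^d$ and, given $\Lambda$, let $Y$ have independent coordinates with distribution functions $F_{i,\Lambda_i}$. Then
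$$K(X,Y)=\max_{A\subset[d]}E\prod_{i\in A}\Lambda_i.$$
In particular, $X\leq_{st}Y$ if and only if $E\prod_{i\in A}\Lambda_i\leq 1$ for all $A$.
\end{theorem}

When $\Lambda$ is a multiple of the indicator of a random set, this moment condition is the spread condition of Talagrand (2010). Testing such a condition against squared Fourier coefficients is an idea that we recall from recent work on the fractional form of Talagrand's discrete convexity problem (due, we believe, to C.~Li). Odds ratios also appear as noise parameters in the inequalities for monotone Boolean functions of Lifshitz (2020). Here the required estimate, (\ref{bessel}) below, comes from Bessel's inequality.

\begin{proof}
By increasing transformations of the coordinates, we may take each $X_i$ uniform on $(0,1)$. For $D=\{x:\ x_i\leq\epsilon,\ i\in A\}$,
$$\frac{\Pr(Y\in D)}{\Pr(X\in D)}=E\prod_{i\in A}\frac{\Lambda_i}{1-\epsilon+\epsilon\Lambda_i}.$$
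Letting $\epsilon\downarrow 0$ and using Fatou's lemma gives $K(X,Y)\geq E\prod_{i\in A}\Lambda_i$.

For the upper bound we pass to a grid. Thus $X_i$ takes the values $1,\ldots,m_i$ with positive probabilities, and $F_{i,\lambda}$ is related to $F_i$ as before. Let $f_{i,\lambda}$ be the mass function of $F_{i,\lambda}$, and fix $\lambda\in(0,\infty)^d$. On functions of the $i$th coordinate define the inner product
$$\langle u,v\rangle_i=E[u(X_i)]E[v(X_i)]+\lambda_i\,{\rm Cov}(u(X_i),v(X_i)).$$
Put $\psi_{i,0}=0$. For $1\leq k\leq m_i$ and $p=F_i(k)$, let $\psi_{i,k}$ equal $1$ on $\{1,\ldots,k\}$ and $(\lambda_i-1)p/(1-p+\lambda_ip)$ elsewhere. The function $\lambda_i\psi_{i,k}+(1-\lambda_i)E[\psi_{i,k}(X_i)]$ equals $\lambda_i/(1-p+\lambda_ip)$ on $\{1,\ldots,k\}$ and zero elsewhere. Consequently
\begin{equation}
\label{rep}
\langle u,\psi_{i,k}\rangle_i=F_{i,\lambda_i}(k)\,E[u(X_i)\mid X_i\leq k].
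\end{equation}
In particular $\langle\psi_{i,j},\psi_{i,k}\rangle_i=F_{i,\lambda_i}(j\wedge k)$. The differences $\delta_{i,k}=\psi_{i,k}-\psi_{i,k-1}$ are therefore orthogonal, with
$$\langle\delta_{i,k},\delta_{i,k}\rangle_i=\langle 1,\delta_{i,k}\rangle_i=f_{i,\lambda_i}(k).$$

Let $\langle\cdot,\cdot\rangle_\lambda$ be the tensor product of these inner products. For a grid point $x$ put $\delta_x=\bigotimes_i\delta_{i,x_i}$ and $f_\lambda(x)=\prod_i f_{i,\lambda_i}(x_i)$. The $\delta_x$ are orthogonal, with squared norms $f_\lambda(x)$. By (\ref{rep}), $\langle\phi,\delta_x\rangle_\lambda$ depends only on the values of $\phi$ on $\{y:\ y\leq x\}$. If $\phi$ is the indicator of a lower set $D$ and $x\in D$, it follows that
$$\langle\phi,\delta_x\rangle_\lambda=\langle 1,\delta_x\rangle_\lambda=f_\lambda(x).$$
Bessel's inequality gives $\sum_{x\in D}f_\lambda(x)\leq\langle\phi,\phi\rangle_\lambda$.

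To compute the right side, let $P_i$ denote averaging over $X_i$, and let
$$\phi_A=\prod_{i\in A}(I-P_i)\prod_{i\notin A}P_i\,\phi,\qquad w_A=E[\phi_A(X)^2].$$
The $\phi_A$ are the orthogonal terms of the Hoeffding decomposition, so $\sum_A w_A=E[\phi(X)^2]=\Pr(X\in D)$. Since $\langle u,v\rangle_i=E[u\cdot(P_i+\lambda_i(I-P_i))v]$, we obtain
\begin{equation}
\label{bessel}
\Pr(Y\in D\mid\Lambda=\lambda)\leq\langle\phi,\phi\rangle_\lambda=\sum_A w_A\prod_{i\in A}\lambda_i.
\end{equation}
The weights $w_A$ are nonnegative and do not depend on $\lambda$. Averaging (\ref{bessel}) over $\Lambda$ completes the proof.
\end{proof}

{\bf Example 3.} Let $X$ have independent standard logistic coordinates, and let $V$ be any random vector independent of $X$. Taking $\Lambda_i=e^{-V_i}$ gives
$$X\leq_{st}X+V\iff E\exp\Bigl(-\sum_{i\in A}V_i\Bigr)\leq 1\ \mbox{ for all }A.$$
With $F_i(x)=x/(1+x)$, $x>0$, Theorem \ref{odds} compares two mixtures of exponential distributions. Their rates are $U_i$ and $\Lambda_iU_i$, where the $U_i$ are standard exponential variables, independent of each other and of $\Lambda$. We do not know whether (\ref{gammix}) itself holds for every mixing distribution when all $\alpha_i\geq 1$.

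\section{Convolutions of multivariate gamma distributions}

Let $S^0$ be a sum of independent $\Gam(\alpha_j,\sigma_j)$ variables, and let $\alpha_+=\sum_j\alpha_j$. Theorem 3 of Yu (2009) states that
\begin{align}
\label{g1}
\Gam(\alpha_+,\beta)\leq_{st}S^0&\iff\beta^{\alpha_+}\leq\prod_j\sigma_j^{\alpha_j},\\
\label{g2}
\Gam(\alpha_+,\beta)\leq_{lr}S^0&\iff\Gam(\alpha_+,\beta)\leq_{rh}S^0\iff\beta\leq\frac{\alpha_+}{\sum_j\alpha_j/\sigma_j}.
\end{align}
We replace the scales by matrices. For positive definite $\Sigma$, let $\Gam_d(\alpha,\Sigma)$ be the distribution with Laplace transform $\det(I+\Sigma\,\diag(s))^{-\alpha}$ (Krishnamoorthy and Parthasarathy 1951). Call $\alpha>0$ {\it admissible} if $2\alpha$ is an integer or $2\alpha>d-2$. This is the range used by Royen (2014), and it contains every $\alpha>0$ when $d\leq 2$. For $\alpha=1/2$ we obtain the distribution of $(Z_1^2/2,\ldots,Z_d^2/2)$ with $Z\sim N(0,\Sigma)$, which in general is not ${\rm MTP}_2$.

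Let $S$ be a sum of independent $\Gam_d(\alpha_j,\Sigma_j)$ vectors, $j=1,\ldots,n$, and let $T$ have independent coordinates $T_i\sim\Gam(\alpha_+,\beta_i)$. Put $\kappa_\emptyset=1$ and
$$\kappa_A=\prod_{i\in A}\beta_i^{\alpha_+}\Big/\prod_{j=1}^n(\det\Sigma_{j,A})^{\alpha_j}.$$

\begin{theorem}
\label{gamma}
Let the $\alpha_j$ be admissible and the $\Sigma_j$ positive definite. Then
\begin{enumerate}
\item $K(T,S)=\max_A\kappa_A$; in particular, $T\leq_{st}S$ if and only if $\kappa_A\leq 1$ for all $A$;
\item if $n=1$ or $\alpha_+\geq 1$ (one of which must hold when $d\geq 3$), then $T\leq_{lr}S$ ($T\leq_{rh}S$) if and only if
$$\beta_i\leq\alpha_+\Big/\sum_{j=1}^n\alpha_j(\Sigma_j^{-1})_{ii}\quad\mbox{for all }i.$$
\end{enumerate}
\end{theorem}

We need two preliminaries. The first is a mixture representation of the kind used by Royen (2015). Fix $i$, let $\Sigma'$ be $\Sigma$ without row and column $i$, and put
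$$v=(\Sigma')^{-1}\Sigma_{-i,i},\qquad\sigma=\Sigma_{ii}-v^\top\Sigma'v=1/(\Sigma^{-1})_{ii}.$$
For admissible $\alpha$ there is a Wishart matrix $W$ of order $d-1$ such that $E e^{-\tr(\Theta W)}=\det(I+\Sigma'\Theta)^{-\alpha}$ for positive semidefinite $\Theta$. Define $Y$ by
\begin{equation}
\label{wishart}
Y_{-i}=\diag(W),\qquad J\mid W\sim{\rm Po}(v^\top Wv/\sigma),\qquad Y_i\mid(W,J)\sim\Gam(\alpha+J,\sigma).
\end{equation}
Then $Y\sim\Gam_d(\alpha,\Sigma)$. Indeed, its Laplace transform is the power $-\alpha$ of
$$(1+\sigma s_i)\det\Bigl(I+\Sigma'\Bigl[\diag(s_{-i})+\frac{s_i}{1+\sigma s_i}vv^\top\Bigr]\Bigr),$$
which equals $\det(I+\Sigma\,\diag(s))$ by the Schur complement formula. When $d=1$ we take $J=0$.

The second preliminary is from Edmonds (1970); see also Fujishige (2005). Let $\eta$ be a real function on the subsets of $[d]$ with $\eta(\emptyset)=0$. Assume it is {\it submodular}, that is,
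$$\eta(A)+\eta(B)\geq\eta(A\cup B)+\eta(A\cap B).$$
Let $P(\eta)$ be the set of $u\in\mathbf{R}^d$ with $\sum_{i\in A}u_i\leq\eta(A)$ for all $A$. Given such a $u$, call $A$ {\it tight} if equality holds. If $A$ and $B$ are tight, then so are $A\cup B$ and $A\cap B$, and the submodular inequality for $A,B$ is an equality. For a permutation $\pi$ of $[d]$, define the vector $\eta^\pi$ by
$$\eta^\pi_{\pi(k)}=\eta(\{\pi(1),\ldots,\pi(k)\})-\eta(\{\pi(1),\ldots,\pi(k-1)\}).$$
Edmonds' theorem says that $\eta^\pi\in P(\eta)$, and that each $u\in P(\eta)$ satisfies
\begin{equation}
\label{edmonds}
u\leq\sum_\pi\omega_\pi\eta^\pi
\end{equation}
for some probability weights $\omega_\pi$. Since $\eta^\pi$ is linear in $\eta$, it follows for submodular $\eta_1,\ldots,\eta_n$ that
\begin{equation}
\label{split}
u\in P\Bigl(\sum_j\eta_j\Bigr)\ \Longrightarrow\ u\leq\sum_j u^{(j)}\ \mbox{ for some } u^{(j)}\in P(\eta_j).
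\end{equation}
For positive definite $\Sigma$, the function $A\mapsto\log\det\Sigma_A$ is submodular by Koteljanskii's inequality (Horn and Johnson 2013, Section 7.8).

\begin{lemma}
\label{one}
Let $\alpha$ be admissible, $\Sigma$ positive definite, and $\beta_i>0$. If
$$\prod_{i\in A}\beta_i\leq\det\Sigma_A\quad\mbox{for all }A,$$
then $\Gam_d(\alpha,\diag(\beta))\leq_{st}\Gam_d(\alpha,\Sigma)$.
\end{lemma}

\begin{proof}
We use induction on $d$, the case $d=1$ being clear. Consider the positive definite matrices $C$ such that $\tr\,C\leq\tr\,\Sigma$,
$$\det C_A\geq\prod_{i\in A}\beta_i\ \mbox{ for all }A,\qquad\mbox{and}\qquad\Gam_d(\alpha,C)\leq_{st}\Gam_d(\alpha,\Sigma).$$
They form a nonempty compact set, because $\det C$ is bounded away from zero and $\leq_{st}$ is closed under weak limits. Choose $C$ of least trace. Let $\eta(A)=\log\det C_A$, with tightness referring to $u_i=\log\beta_i$.

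Let $B$ be maximal among the tight proper subsets of $[d]$ (the empty set is one such subset), and take $i\notin B$. For $A\ni i$ put $\sigma_A=\det C_A/\det C_{A\setminus i}$, and let $\sigma=\sigma_{[d]}$. Submodularity gives $\sigma_A\geq\sigma$. If $A\ni i$ is tight, then $A\cup B=[d]$ by maximality, and
\begin{align*}
\eta(A)+\eta(B)&=\eta([d])+\eta(A\cap B),\\
\eta(A\setminus i)+\eta(B)&\geq\eta([d]\setminus i)+\eta(A\cap B).
\end{align*}
Subtraction gives $\sigma_A\leq\sigma$. Hence $\sigma_A=\sigma$ for every tight $A$ containing $i$.

For $0<\rho<1$, form $C(\rho)$ by multiplying the off-diagonal entries in row and column $i$ by $\rho$, and replacing $C_{ii}$ by $\rho^2C_{ii}+(1-\rho^2)\sigma$. In the representation (\ref{wishart}) for $C$, this changes $v$ to $\rho v$ and leaves $W$ and $\sigma$ alone. The Poisson mean decreases, so
$$\Gam_d(\alpha,C(\rho))\leq_{st}\Gam_d(\alpha,C).$$
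Principal minors not involving $i$ are unchanged, while for $A\ni i$,
$$\det C(\rho)_A=[\rho^2\sigma_A+(1-\rho^2)\sigma]\det C_{A\setminus i}.$$
Thus no tight minor changes, and $C(\rho)$ belongs to our compact set when $\rho$ is near $1$. Since $C_{ii}\geq\sigma$, minimality of the trace forces $C_{ii}=\sigma$, that is, $v=0$. Under $\Gam_d(\alpha,C)$, coordinate $i$ is therefore independent of the others, and its scale is $C_{ii}\geq\beta_i$. The induction hypothesis applies to the other $d-1$ coordinates.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gamma}]
Part 1). The superlevel sets of $\exp(-s\sum_{i\in A}x_i)$, $s>0$, are lower sets. Hence
$$K(T,S)\geq\frac{E\exp(-s\sum_{i\in A}S_i)}{E\exp(-s\sum_{i\in A}T_i)}=\frac{\prod_{i\in A}(1+s\beta_i)^{\alpha_+}}{\prod_j\det(I+s\Sigma_{j,A})^{\alpha_j}},$$
and the right side tends to $\kappa_A$ as $s\to\infty$.

Put $u_i=\alpha_+\log\beta_i$, $\eta_j(A)=\alpha_j\log\det\Sigma_{j,A}$ and $\eta=\sum_j\eta_j$. Suppose first that all $\kappa_A\leq 1$, so that $u\in P(\eta)$. Take $u^{(j)}$ as in (\ref{split}), and set $\beta_{ij}=\exp(u^{(j)}_i/\alpha_j)$. By Lemma \ref{one}, the $j$th summand of $S$ dominates a vector of independent $\Gam(\alpha_j,\beta_{ij})$ variables. Thus $S$ dominates a vector with independent coordinates, the $i$th of which is the convolution over $j$ of these gamma distributions. Since $\prod_j\beta_{ij}^{\alpha_j}\geq\beta_i^{\alpha_+}$, (\ref{g1}) gives $T\leq_{st}S$.

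In general, choose $w\in P(\eta)$ with $w\leq u$ and $\sum_iw_i$ maximal. Let $A$ be the union of the sets that are tight for $w$. Then $A$ is tight and $w_i=u_i$ off $A$, so $\exp\sum_i(u_i-w_i)=\kappa_A$. Define $T'$ like $T$, but with scales $\exp(w_i/\alpha_+)$. We have just shown that $T'\leq_{st}S$, and the density of $T'$ is at most $\kappa_A$ times that of $T$. Hence $K(T,S)\leq\kappa_A$.

Part 2). Fix $i$ and apply (\ref{wishart}) to every summand, writing $W_j$, $J_j$ and $\sigma_j=1/(\Sigma_j^{-1})_{ii}$. Then $S_i=S^0+S^1$, where $S^0$ is a sum of independent $\Gam(\alpha_j,\sigma_j)$ variables and is independent of $(S^1,S_{-i})$. The term $S^1\geq 0$ accounts for the extra shapes $J_j$ and vanishes when they all do. By induction on $d$, this also shows that $S$ has a density.

Suppose $T\leq_{rh}S$. Then
$$\Pr(S_i\leq x\mid S_k\leq\epsilon\mbox{ for all }k\neq i)\big/\Pr(T_i\leq x)$$
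increases in $x$. On the conditioning event $\tr\,W_j\leq d\epsilon$ for each $j$, so the conditional probability of $S^1=0$ tends to one as $\epsilon\downarrow 0$. Thus $T_i\leq_{rh}S^0$, and (\ref{g2}) gives the stated bound.

Conversely, assume the bound for every $i$. Let $f_i$ and $g^0$ be the densities of $T_i$ and $S^0$. By (\ref{g2}), $g^0/f_i$ is increasing. If $\alpha_+\geq 1$, then $f_i$ is log-concave. For each $y\geq 0$,
\begin{equation}
\label{shift}
\frac{g^0(x-y)}{f_i(x)}=\frac{g^0(x-y)}{f_i(x-y)}\cdot\frac{f_i(x-y)}{f_i(x)}
\end{equation}
therefore increases in $x>y$, and the left side vanishes for $x<y$. If $n=1$, then the $\Gam(\alpha_1+J_1,\sigma_1)$ density divided by $f_i$ is proportional to $x^{J_1}\exp[x(1/\beta_i-1/\sigma_1)]$, which is also increasing. In either case, mixing shows that the conditional density of $S_i$ given $S_{-i}$, divided by $f_i$, is increasing.

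Hence, for each $i$, the density ratio of $S$ to $T$ agrees almost everywhere with a function increasing in $x_i$. Its average over the cube $x+[0,\epsilon]^d$ is then increasing in $x$. By Lebesgue's differentiation theorem, the upper limit of these averages as $\epsilon\downarrow 0$ is an increasing version of the ratio. So $T\leq_{lr}S$, which implies $T\leq_{rh}S$ as in Theorem \ref{main}.
\end{proof}

Theorems \ref{main} and \ref{gamma} can be combined. The next result covers, for example, the squared coordinates of a centered multivariate $t$ vector with any positive definite scale matrix.

\begin{corollary}
In the setting of Theorem \ref{gamma}, let $U>0$ be independent of $S$, with $E[U^{-d\alpha_+}]<\infty$. Then $T\leq_{st}US$ if and only if $\kappa_AE[U^{-|A|\alpha_+}]\leq 1$ for all $A$.
\end{corollary}

\begin{proof}
Necessity follows from the Laplace transform comparison above and monotone convergence. For sufficiency, keep $u$ and $\eta$ as in that proof. The function $\eta_0(A)=-\log E[U^{-|A|\alpha_+}]$ is concave in $|A|$, hence submodular, and $u\in P(\eta+\eta_0)$. By (\ref{split}) there are $a_i,b_i>0$ with $\beta_i\leq a_ib_i$, $(\alpha_+\log a_i)_i\in P(\eta)$ and $(\alpha_+\log b_i)_i\in P(\eta_0)$. Let $\xi_i$ be independent $\Gam(\alpha_+,1)$ variables, independent of $U$. Then (\ref{gammix}) and Theorem \ref{gamma} give
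$$T\leq_{st}(a_ib_i\xi_i)_i\leq_{st}(a_iU\xi_i)_i\leq_{st}US.$$
\end{proof}

\section{Convolutions of multivariate negative binomial distributions}

Let $\NB(k,p)$ have mass function $\binom{k+x-1}{x}p^k(1-p)^x$. Let $N^0$ be a sum of independent $\NB(k_j,q_j)$ variables, and let $k_+=\sum_jk_j$. By Theorem 5 of Yu (2009),
\begin{align}
\label{n1}
\NB(k_+,p)\leq_{st}N^0&\iff p^{k_+}\geq\prod_jq_j^{k_j},\\
\label{n2}
\NB(k_+,p)\leq_{lr}N^0&\iff p\geq\sum_jk_jq_j/k_+.
\end{align}
Let $Q$ be a $d\times d$ matrix with nonnegative entries, positive diagonal and spectral radius less than one. For $k>0$, let $\NB_d(k,Q)$ be the distribution with generating function
$$\bigl[\det(I-Q)/\det(I-Q\,\diag(z))\bigr]^k$$
(Griffiths and Milne 1987). Matrices of rank one give the negative multinomial distributions. Let $N$ be a sum of independent $\NB_d(k_j,Q_j)$ vectors, $j=1,\ldots,n$, and let $M$ have independent coordinates $M_i\sim\NB(k_+,p_i)$, $0<p_i<1$.

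\begin{theorem}
For $k_j>0$ and matrices $Q_j$ as above,
\begin{enumerate}
\item $M\leq_{st}N$ if and only if
$$\prod_{i\in A}p_i^{k_+}\geq\prod_{j=1}^n\left(\frac{\det(I-Q_j)}{\det(I-Q_{j,A^c})}\right)^{k_j}\quad\mbox{for all }A;$$
\item if $k_+\geq 1$, then $M\leq_{lr}N$ ($M\leq_{rh}N$) if and only if $p_i\geq 1-\sum_jk_j(Q_j)_{ii}/k_+$ for all $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
The series
$$-\log\det(I-Q\,\diag(z))=\sum_{m\geq 1}\frac{\tr[(Q\,\diag(z))^m]}{m}=\sum_{y\neq 0}\Pi(y)\prod_iz_i^{y_i}$$
has nonnegative coefficients. Thus $Y\sim\NB_d(k,Q)$ is compound Poisson with jump measure $k\Pi$, and $\Pr(Y_A=0)=\exp[-k\eta_Q(A)]$, where
$$\eta_Q(A)=\Pi\{y:\ y_A\neq 0\}=\log\frac{\det(I-Q_{A^c})}{\det(I-Q)}.$$
Being the measure of a union of sets indexed by $A$, the function $\eta_Q$ is submodular. The jumps along the $i$th axis add up to an $\NB(k,1-Q_{ii})$ variable. This variable is at most $Y_i$ and is independent of $Y_{-i}$.

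Part 1). The condition says that $\Pr(M_A=0)\geq\Pr(N_A=0)$, so it is necessary. For sufficiency we first show that, for each permutation $\pi$,
\begin{equation}
\label{vertex}
\bigotimes_i\NB\bigl(k,\exp[-(\eta_Q^\pi)_i]\bigr)\leq_{st}\NB_d(k,Q).
\end{equation}
Take $i=\pi(d)$, so that $\exp[-(\eta_Q^\pi)_i]=1-Q_{ii}$. Setting $z_i=1$ in the generating function gives $Y_{-i}\sim\NB_{d-1}(k,Q')$, where
$$Q'=Q_{-i,-i}+Q_{-i,i}Q_{i,-i}/(1-Q_{ii}).$$
This matrix is nonnegative with positive diagonal. Its spectral radius is less than one because $(I-Q')^{-1}$, a submatrix of $(I-Q)^{-1}$, is nonnegative. Also $\eta_{Q'}$ is the restriction of $\eta_Q$. Induction on $d$, together with the observation about jumps along the $i$th axis, proves (\ref{vertex}).

Now put $u_i=-k_+\log p_i$ and $\eta=\sum_jk_j\eta_{Q_j}$. By assumption $u\in P(\eta)$; take weights $\omega_\pi$ as in (\ref{edmonds}). We can write $N$ as a sum of independent $\NB_d(\omega_\pi k_j,Q_j)$ vectors, indexed by the pairs $(j,\pi)$ with $\omega_\pi>0$. Apply (\ref{vertex}) to each. Then $N$ dominates a vector with independent coordinates, the $i$th being the convolution of the distributions $\NB(\omega_\pi k_j,q_{ij\pi})$ with $q_{ij\pi}=\exp[-(\eta_{Q_j}^\pi)_i]$. The shapes add up to $k_+$, and
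$$\prod_{j,\pi}q_{ij\pi}^{\omega_\pi k_j}=\exp\Bigl(-\sum_\pi\omega_\pi\eta^\pi_i\Bigr)\leq p_i^{k_+}.$$
Hence $M\leq_{st}N$ by (\ref{n1}).

Part 2). If $M\leq_{rh}N$, comparing the distribution functions at $0$ and $e_i$ gives $k_+(1-p_i)\leq\sum_jk_j(Q_j)_{ii}$. Conversely, assume these inequalities, and write $N=N^0+N^1$, where $N^0$ collects the jumps along the axes. The coordinates of $N^0$ are independent of each other and of $N^1$, and $M_i\leq_{lr}N^0_i$ by (\ref{n2}). With $f_i$ and $g_i^0$ the mass functions of $M_i$ and $N^0_i$,
$$\frac{\Pr(N=x)}{\Pr(M=x)}=E\prod_i\frac{g_i^0(x_i-N^1_i)}{f_i(x_i)}.$$
Since $k_+\geq 1$, each $f_i$ is log-concave, and each factor is increasing as in (\ref{shift}). Therefore $M\leq_{lr}N$, and hence $M\leq_{rh}N$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AA} Alamatsaz, M. H. and Abbasi, S. (2008). Ordering comparison of negative binomial random variables with their mixtures. {\it Statist. Probab. Lett.} {\bf 78}, 2234--2239.
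\bibitem{BMP} Belzunce, F., Mart\'inez-Riquelme, C. and Pereda, M. (2022). Sufficient conditions for some stochastic orders of discrete random variables with applications in reliability. {\it Mathematics} {\bf 10}, 147.
\bibitem{D} Derbazi, Z. (2026). Stochastic ordering under weaker likelihood-ratio shape conditions. arXiv:2605.11973.
\bibitem{E} Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In {\it Combinatorial Structures and Their Applications}, Gordon and Breach, 69--87.
\bibitem{F} Fujishige, S. (2005). {\it Submodular Functions and Optimization}, 2nd edn. Elsevier.
\bibitem{GM} Griffiths, R. C. and Milne, R. K. (1987). A class of infinitely divisible multivariate negative binomial distributions. {\it J. Multivariate Anal.} {\bf 22}, 13--23.
\bibitem{HJ} Horn, R. A. and Johnson, C. R. (2013). {\it Matrix Analysis}, 2nd edn. Cambridge University Press.
\bibitem{KR} Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. {\it J. Multivariate Anal.} {\bf 10}, 467--498.
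\bibitem{KS} Khaledi, B.-E. and Shaked, M. (2010). Stochastic comparisons of multivariate mixtures. {\it J. Multivariate Anal.} {\bf 101}, 2486--2498.
\bibitem{KP} Krishnamoorthy, A. S. and Parthasarathy, M. (1951). A multivariate gamma-type distribution. {\it Ann. Math. Statist.} {\bf 22}, 549--557.
\bibitem{L} Lifshitz, N. (2020). Hypergraph removal lemmas via robust sharp threshold theorems. {\it Discrete Analysis}.
\bibitem{LS} Liggett, T. M. and Steif, J. E. (2006). Stochastic domination: the contact process, Ising models and FKG measures. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 42}, 223--243.
\bibitem{MSH} Misra, N., Singh, H. and Harner, E. J. (2003). Stochastic comparisons of Poisson and binomial random variables with their mixtures. {\it Statist. Probab. Lett.} {\bf 65}, 279--290.
\bibitem{R1} Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. arXiv:1408.1028.
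\bibitem{R2} Royen, T. (2015). Some probability inequalities for multivariate gamma and normal distributions. arXiv:1507.00528.
\bibitem{SS} Shaked, M. and Shanthikumar, J. G. (2007). {\it Stochastic Orders}. Springer.
\bibitem{T} Talagrand, M. (2010). Are many small sets explicitly small? In {\it Proc. 42nd ACM Symposium on Theory of Computing}, 13--36.
\bibitem{W} Whitt, W. (1985). Uniform conditional variability ordering of probability distributions. {\it J. Appl. Probab.} {\bf 22}, 619--633.
\bibitem{YLP} Yao, J., Lou, B. and Pan, X. (2023). Characterizations of stochastic ordering for non-negative random variables. {\it Statist. Probab. Lett.} {\bf 203}, 109919.
\bibitem{Y} Yu, Y. (2009). Stochastic ordering of exponential family distributions and their mixtures. {\it J. Appl. Probab.} {\bf 46}, 244--254. Theorem numbers refer to arXiv:0909.4570.
\end{thebibliography}

\end{document}
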